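# Exploration under Partial Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piermont and Teper show that an experimenter's beliefs, if invariant under all finite permutations of the periods, are the marginals of a unique strongly exchangeable process. We determine what becomes of this theorem under an arbitrary group of permutations. We assume countably many actions, a bounded number of outcomes, and no interference between periods; the last assumption is automatic under full symmetry. Call two periods *linked* if the permutations fixing either one move the other to only finitely many places. Symmetric beliefs are always a mixture, with a learnable parameter, of beliefs that are independent across classes of linked periods. When at least two actions have several outcomes, no finer partition has this property, the mixture is always unique exactly when the classes are finite, and a joint process always exists exactly when no two periods are linked. If the relevant orbits have at least $D$ elements and there are at most $d$ outcomes, one joint process matches the beliefs on any fixed number of periods, on average over actions, to within $O(\sqrt{\log d/D})$. This order is optimal.

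*Key words:* Bandit problems; de Finetti's theorem; permutation groups; contemporaneous correlation.

## 1 INTRODUCTION

An agent who experiments takes one action per period and never learns what the others would have produced. Her ranking of strategies therefore reveals beliefs only about outcomes that can be observed together. A Bayesian model asserts more: a single probability over what every action would yield in every period. Piermont and Teper (2019) connect the two through *Across-Arm Symmetry* (AA-SYM), the requirement that beliefs be unchanged when the periods are reordered. Their main result, Theorem 3 in the version of June 2017, says that AA-SYM holds exactly when the beliefs come from a *strongly exchangeable* process, and that this process is unique. Given its parameter, such a process has outcomes that are independent across both periods and actions.

Many agents regard only some reorderings as irrelevant. A platform that tries out contracts on buyer–seller pairs may attach no meaning to anyone's name. Still, it will not treat two transactions with the same buyer as it treats two unrelated transactions. Its beliefs are invariant under a group $G$ of permutations, and they violate AA-SYM. This raises three questions. (i) What do $G$-symmetric beliefs look like? (ii) Which groups guarantee that they come from a joint process, and is there then a unique representative without contemporaneous correlation? (iii) When the guarantee fails, how far from a joint process can the beliefs be?

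All three answers depend on one quantity. Hold a period $i$ fixed and count the places to which $G$ can move a second period $j$. Then exchange their roles, and let $D_{ij}$ be the larger count. The periods are *linked* if $D_{ij}$ is finite.

Throughout, actions are countable, outcome sets have at most $d$ elements, and the choice of action in one period does not alter the distribution of outcomes in the others. This last condition is necessary for a joint process and is implied by AA-SYM.

Theorem 1 answers (i) for every group. Symmetric beliefs are a mixture of beliefs that are independent across classes of linked periods, and the mixing parameter can be learned by experimentation. Theorem 2 shows that these classes cannot be split, provided two actions have at least two outcomes each. Under the same proviso, Corollary 3 answers (ii): the guarantee holds if and only if no two periods are linked, and uniqueness then holds as well. As for (iii), Theorem 4 bounds the average error on a fixed number of periods by a multiple of $\sqrt{\log d/D}$, where $D$ is the smallest $D_{ij}$ among them. Theorem 5 shows that this rate cannot be improved.

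**Which Symmetries Suffice.** Two similar environments can fall on opposite sides of the line.

**Example 1.A.** *There are infinitely many buyers and infinitely many sellers. A period is a transaction between a buyer and a seller. In each, the platform uses contract 0 or contract 1 and observes success or failure. Its beliefs are invariant under renaming the buyers and, separately, the sellers. No two periods are linked, so Corollary 3 supplies a joint process.*

**Example 1.B.** *There is now a single population, and period $(u,v)$ is the transaction in which $u$ buys from $v\neq u$. The platform believes that every transaction succeeds with probability one half and that distinct unordered pairs of traders are independent. The two outcomes within a pair are related as follows.*

| | contract 0 at $(v,u)$ | contract 1 at $(v,u)$ |
|---|---|---|
| contract 0 at $(u,v)$ | equal | equal |
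| contract 1 at $(u,v)$ | equal | different |

*These beliefs are invariant under renaming the traders and involve no interference. Yet no joint process produces them: the three equalities would force all four potential outcomes to coincide. Here $(u,v)$ and $(v,u)$ are linked.*

The table is the box of Popescu and Rohrlich (1994). Our results say that symmetry guarantees a joint process unless it leaves room for a configuration of this kind.

**Organization.** Section 2 describes beliefs and their symmetries. Section 3 states the representation and shows that it is the best possible. Section 4 treats approximate consistency. Section 5 relates the results and methods to earlier work, and Section 6 contains the proofs.

## 2 BELIEFS AND THEIR SYMMETRIES

**Observable Beliefs.** Let $\mathcal N$ be a countable set of periods and $\mathcal A$ a countable set of actions. Either may be finite. Action $a$ has a nonempty outcome set $S_a$ with $|S_a|\le d<\infty$. A *schedule* is a map $T:F\to\mathcal A$ on a finite set $F\subseteq\mathcal N$. Its outcomes form the set $S_T=\prod_{i\in F}S_{T_i}$. We write $\|\cdot\|$ for total variation distance, which is half the $\ell^1$ distance. Logarithms are natural unless a base is shown.

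**Definition.** *A **belief structure** is a family $\zeta=\{\zeta_T\}$, with $\zeta_T\in\Delta(S_T)$ for each schedule, such that for every subset $F'$ of the domain of $T$,*

$$\text{the marginal of }\zeta_T\text{ on }F'\text{ is }\zeta_{T|F'}.\tag{1}$$

Condition (1) is the absence of interference. The set $\mathcal B$ of belief structures is a compact convex subset of a countable product of simplices.

**Processes and Consistency.** A *process* is a probability $\eta$ on $\prod_{i\in\mathcal N}\prod_{a\in\mathcal A}S_a$, with coordinates $Y_{i,a}$. Let $\eta_T$ be the law of $(Y_{i,T_i})_{i\in F}$. A belief structure $\zeta$ is *consistent* with $\eta$ if $\zeta_T=\eta_T$ for all $T$.

A history that a deterministic strategy can generate, with actions $T$ and outcomes $x$, has probability $\zeta_T(x)$. Consistency therefore makes $\zeta$ and $\eta$ value all strategies alike, including adaptive ones.

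**Symmetry and Linked Periods.** Let $G$ be any group of permutations of $\mathcal N$. It acts on schedules and outcomes by relabeling periods, and on $\mathcal B$ by $(g\zeta)_{gT}(gx)=\zeta_T(x)$. We call $\zeta$ *$G$-symmetric* if $g\zeta=\zeta$ for every $g\in G$.

**Remark 1.** Piermont and Teper take $\mathcal N=\mathbb N$ and require only that the law of the first $n$ outcomes not depend on later actions. Under AA-SYM this implies (1), since any finite set can be permuted onto an initial segment. Their symmetric beliefs are thus the $G$-symmetric belief structures for the group of all finite permutations.

Let $G_i=\{g\in G:gi=i\}$, and let $G_ij$ be the orbit of $j$ under $G_i$. Put

$$D_{ij}=\max\{|G_ij|,\ |G_ji|\}.$$

**Definition.** *Periods $i$ and $j$ are **linked** if $D_{ij}<\infty$.*

This is an equivalence relation, because

$$|G_il|\le[G_i:G_i\cap G_j]\,[G_i\cap G_j:G_i\cap G_j\cap G_l]\le|G_ij|\,|G_jl|.$$

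We refer to its equivalence classes simply as *classes*. Under AA-SYM and in Example 1.A they are singletons. In Example 1.B they are the pairs $\{(u,v),(v,u)\}$. Under stationarity, where $G$ consists of the shifts of $\mathbb Z$, there is a single class.

**Example 2.** *There are infinitely many firms, each with infinitely many workers. There is one period for each firm and one for each worker. The group permutes the firms together with their workers, and permutes the workers within each firm. Fixing a worker fixes her firm, but fixing the firm leaves her infinitely many positions. So no two periods are linked, although some of the orbits $G_ij$ with $i\ne j$ are finite.*

## 3 LINKED PERIODS AND CONTEMPORANEOUS CORRELATIONS

A *representation* of $\zeta$ is a Borel probability $\mu$ on $\mathcal B$ such that

$$\zeta_T=\int\beta_T\,d\mu(\beta)\qquad\text{for every }T.$$

We think of $\beta$ as an unknown parameter and of $\mu$ as a prior. The representation is *independent across* a partition $\Pi$ of $\mathcal N$ if $\mu$-almost every $\beta$ satisfies $\beta_T=\bigotimes_{C\in\Pi}\beta_{T|C}$ for all $T$.

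In de Finetti's theorem the parameter can be recovered from data, even after finitely many observations are discarded. We keep this feature.

**Definition.** *The prior $\mu$ is **learnable** if, for every schedule $T$, finite $K\subseteq\mathcal N$ and $\epsilon>0$, there are a schedule $U$ with domain disjoint from $K$ and an estimator $f:S_U\to\Delta(S_T)$ such that*

$$\int\sum_{y\in S_U}\beta_U(y)\,\|f(y)-\beta_T\|\,d\mu(\beta)<\epsilon.\tag{2}$$

**Theorem 1.** *Let $G$ be any group of permutations of $\mathcal N$. A belief structure $\zeta$ is $G$-symmetric if and only if it has a $G$-invariant, learnable representation $\mu$ that is independent across classes. In that case:*

1. *$\mu$ can be chosen so that $\zeta$ is consistent with a process if and only if, for $\mu$-almost every $\beta$, the restriction of $\beta$ to each class is consistent with a process on that class.*
2. *If all classes are finite, $\zeta$ has no other learnable representation that is independent across classes.*

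*Proof.* In Section 6. ■

Any obstacle to a joint process is therefore confined to individual classes. The next result shows that neither the partition nor the condition for uniqueness can be improved.

**Theorem 2.** *Suppose that at least two actions have at least two outcomes each.*

1. *If $i\ne j$ are linked, there is a $G$-symmetric belief structure that has no representation independent across a partition separating $i$ from $j$. It is consistent with no process.*
2. *If some class is infinite, there is a $G$-symmetric belief structure with two distinct $G$-invariant, learnable representations that are independent across classes.*

*Proof.* In Section 6. ■

Now let $\mu$ be independent across single periods. Each $\beta$ is then described by the distributions $\theta_{i,a}\in\Delta(S_a)$ that it assigns to taking action $a$ in period $i$. Drawing all potential outcomes independently given $\theta$ produces the process

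$$\eta=\int\bigotimes_{i\in\mathcal N}\bigotimes_{a\in\mathcal A}\theta_{i,a}\,d\mu,\tag{3}$$

which is consistent with the belief structure that $\mu$ represents.

**Definition.** *A process is **canonical** if it has the form (3) with $\mu$ learnable.*

In a canonical process, contemporaneous outcomes are correlated only through something the agent can learn from other periods. Without learnability the form (3) would be no restriction, since the $\theta_{i,a}$ could be point masses.

**Corollary 3.** *Suppose that at least two actions have at least two outcomes each. The following are equivalent.*

1. *No two distinct periods are linked.*
2. *Every $G$-symmetric belief structure is consistent with exactly one canonical process, and this process is $G$-invariant.*
3. *Every $G$-symmetric belief structure is consistent with some process.*

*The implication from 1 to 2 holds without the supposition on actions.*

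*Proof.* Under 1 the classes are singletons, so Theorem 1 and (3) give 2. Clearly 2 implies 3, and 3 implies 1 by Theorem 2. ■

**Remark 2.** For countably many actions, Corollary 3 contains the theorem of Piermont and Teper. Let $G$ consist of the finite permutations of $\mathbb N$, and let $\mu$ in (3) be invariant and learnable. Take an estimator of $\theta_{i,a}$ that avoids periods $i$ and $j$. By invariance under their transposition, it estimates $\theta_{j,a}$ equally well. Hence $\theta_{i,a}=\theta_{j,a}$ almost surely, and (3) is their definition of strong exchangeability. Conversely, a parameter that is constant across periods is learnable by the law of large numbers.

## 4 APPROXIMATE CONSISTENCY

With finitely many buyers and sellers, all periods are linked. One would still expect a large market to behave almost like an infinite one.

Fix a probability $p$ on $\mathcal A$ with full support, and write $p(T)=\prod_{i\in F}p(T_i)$. The *error* of a process $\eta$ on a finite set $F$ is

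$$\operatorname{err}_F(\zeta,\eta)=\sum_{T\in\mathcal A^F}p(T)\,\|\zeta_T-\eta_T\|.$$

Let $D(F)$ be the minimum of $D_{ij}$ over distinct $i,j\in F$.

**Theorem 4.** *For every group $G$, every $G$-symmetric belief structure $\zeta$ and every such $p$, there is a single $G$-invariant process $\eta$ such that, for all $F$ with $|F|=k\ge2$,*

$$\operatorname{err}_F(\zeta,\eta)\le\sqrt{\frac{k^3\,3^k\log d}{D(F)}}.$$

*The right side is read as zero when $D(F)=\infty$.*

*Proof.* In Section 6. ■

For instance, Example 1.A with $n\geq 2$ buyers and $n$ sellers has $D(F)\ge n-1$.

The bound does not depend on the number of actions. If there are $m<\infty$ of them and $p$ is uniform, it also controls every adaptive strategy that visits the periods of $F$ in a fixed order. The two laws of the resulting history are at distance at most $\sum_T\|\zeta_T-\eta_T\|=m^k\operatorname{err}_F(\zeta,\eta)$.

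**Theorem 5.** *Let $L\ge1$ and $s\ge2$ be integers, and put $d=2^L$ and $D=Ls(s-1)$. There are a group $G$ on a countably infinite set of periods, with $D_{ij}\ge D$ for all $i\ne j$, and a $G$-symmetric belief structure $\zeta$ with 256 actions and $d$ outcomes, with the following property. For uniform $p$, every process $\eta$, invariant or not, has a set $F$ of three periods on which*

$$\operatorname{err}_F(\zeta,\eta)\ge\frac1{400}\sqrt{\frac{\log_2d}{D}}.$$

*Proof.* In Section 6. ■

The joint dependence on $d$ and $D$ in Theorem 4 is thus optimal over all groups. We make no such claim for the dependence on $k$.

## 5 A COMMENT ON RELATED RESULTS

**Full Symmetry.** Condition (1) is known in physics as no-signalling. Barrett and Leifer (2009) prove a de Finetti theorem for fully symmetric no-signalling systems, and Kausik et al. (2024) prove one for exchangeable decision processes. For $n$ fully symmetric periods and $m$ actions, Christandl and Toner (2009) obtain an error of order $mk^2/n$ on $k$ periods. For that particular group and fixed $m$, their rate in $n$ is better than the one in Theorem 4. All of these results require invariance under every permutation.

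**Other Groups.** For a single process, Jahel and Tsankov (2022) extend de Finetti's theorem to a broad class of automorphism groups. The closest predecessor of Theorem 1 is Tsankov (2024, Corollary 4.5). It gives conditional independence over a tail-type $\sigma$-field when every orbit $G_ij$ with $i\ne j$ is infinite. Under that hypothesis, the existence part of Theorem 1 is close to what one obtains by applying Tsankov's result to randomly chosen actions.

Theorem 1 places no hypothesis on the group. It covers Example 2, where some of these orbits are finite, as well as groups with nontrivial classes. Theorem 2 then identifies the exact partition and the exact condition for uniqueness. Failures of consistency were already known for particular groups; see Wang et al. (2017) for translations.

**Methods.** Choosing actions at random is the analogue of the informationally complete measurements of Caves et al. (2002) and Barrett and Leifer (2009). Removing correlations by conditioning on a random sample is a technique of Montanari (2008) and Raghavendra and Tan (2012). Brandão and Harrow (2016) use it to approximate quantum states on the average edge of a high-degree graph. Our Lemma 1 follows the idea, used for erasure codes by Kudekar et al. (2017), of spreading a bounded total influence over an orbit.

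Theorem 2 combines the Popescu–Rohrlich box with an argument in the style of Hardy (1993). The test in Theorem 5, a positive quadratic form in sums of outcomes, is in the spirit of Navascués and Wunderlich (2010).

## 6 PROOFS

We write $H$ for conditional entropy and $I$ for conditional mutual information, the latter defined as an expected relative entropy. We use the chain rule, the fact that $I=0$ means conditional independence, and Pinsker's inequality $\|P-Q\|\le\sqrt{\mathrm{KL}(P\,\|\,Q)/2}$.

**A Random Experiment.** Fix a $G$-symmetric $\zeta$ and a full-support probability $p$ on $\mathcal A$. By (1) and Kolmogorov's theorem, there are random pairs $Z_i=(A_i,X_i)$, $i\in\mathcal N$, with

$$\mathbf P(A_F=T,\ X_F=x)=p(T)\,\zeta_T(x).$$

For $t\in(0,1)$, let $R\subseteq\mathcal N$ contain each period independently with probability $t$, and let $R$ be independent of $Z$. The law of $(R,Z)$ is $G$-invariant. By (1), for every finite $F$,

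$$A_F\text{ is independent of }(R,\ Z_{\mathcal N\setminus F}).\tag{4}$$

Let $O_F=(R\setminus F,\ Z_{R\setminus F})$ record the sampled periods outside $F$ and what happened in them. For $i\ne j$, define

$$J_{ij}(t)=I(Z_i;Z_j\mid O_{\{i,j\}}).$$

Then $J_{ij}=J_{ji}=J_{gi,gj}$ for all $g\in G$.

**Lemma 1.** *For $i\neq j$, $\displaystyle\int_0^1J_{ij}(t)\,dt\le\frac{\log d}{D_{ij}}$.*

*Proof.* Fix $i$. For $B\subseteq\mathcal N\setminus\{i\}$, put $h(B)=H(X_i\mid A_i,Z_B)$. This function takes values in $[0,\log d]$ and decreases as $B$ grows. It is Borel in $B$, since by martingale convergence it is the limit of its values on finite truncations of $B$. By (4), $I(A_i;Z_j\mid O_{\{i,j\}})=0$. Hence, with $R'=R\setminus\{i,j\}$,

$$J_{ij}(t)=I(X_i;Z_j\mid A_i,O_{\{i,j\}})=\mathbf E\big[h(R')-h(R'\cup\{j\})\big].$$

Give the periods independent labels $u_l$, uniform on $[0,1]$, and let $B_j=\{l\ne i:u_l<u_j\}$. Given $u_j=t$, the set $B_j$ has the law of $R'$. Therefore

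$$\int_0^1J_{ij}(t)\,dt=\mathbf E\big[h(B_j)-h(B_j\cup\{j\})\big].$$

If $u_j<u_{j'}$, then $B_j\cup\{j\}\subseteq B_{j'}$. So for finitely many $j\neq i$, the bracketed terms are decrements of $h$ along one increasing chain of sets. Their sum is at most $\log d$, which gives

$$\sum_{j\ne i}\int_0^1J_{ij}(t)\,dt\le\log d.$$

The summand is constant on each orbit $G_ij$, so it is at most $\log d/|G_ij|$. Since $J_{ij}=J_{ji}$, it is also at most $\log d/|G_ji|$. ■

**Lemma 2.** *Let $|F|=k\ge2$, let $B,B'\subseteq F$ be disjoint, and let $c=\min\{t,1-t\}$. Then*

$$I(Z_B;Z_{B'}\mid O_F)\le c^{-(k-2)}\sum_{i\in B}\sum_{j\in B'}J_{ij}(t).$$

*Proof.* Take distinct $i,j\in F$. The observation $O_{\{i,j\}}$ consists of $O_F$, the set $R\cap(F\setminus\{i,j\})$, and the values of $Z$ on that set. The set is independent of $(O_F,Z_F)$, so

$$J_{ij}(t)=\sum_{W\subseteq F\setminus\{i,j\}}t^{|W|}(1-t)^{k-2-|W|}\,I(Z_i;Z_j\mid O_F,Z_W).$$

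Each information term on the right is thus at most $c^{-(k-2)}J_{ij}(t)$. Applying the chain rule to $B$ and then to $B'$ writes $I(Z_B;Z_{B'}\mid O_F)$ as a sum of such terms, one for each $(i,j)\in B\times B'$. ■

**Proof of Theorem 1.** A belief structure with a $G$-invariant representation is clearly $G$-symmetric. For the converse, let $\zeta$ be $G$-symmetric. There are only countably many pairs of periods. By Lemma 1 we may therefore fix $t\in(0,1)$ such that $J_{ij}(t)=0$ whenever $i$ and $j$ are not linked.

[STEP 1: THE PARAMETER.] The $\sigma$-fields $\sigma(O_K)$ decrease as the finite set $K$ grows. Let $\mathcal T$ be their intersection. For a schedule $T$ on $F$, put

$$\beta_T(x)=\frac{\mathbf P(A_F=T,\ X_F=x\mid\mathcal T)}{p(T)}.\tag{5}$$

By (4), $A_F$ is independent of $\mathcal T$, so $\beta_T$ is a probability. Also by (4), for $j\in F$ the action $A_j$ is independent of $\mathcal T\vee\sigma(Z_{F\setminus\{j\}})$. Summing (5) over $x_j$ thus gives $\beta_{T|F\setminus\{j\}}$. These are countably many identities, so $\beta\in\mathcal B$ almost surely.

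Let $\mu$ be the law of $\beta$. Taking expectations in (5) shows that $\mu$ represents $\zeta$. Relabeling by $g\in G$ preserves both the law of $(R,Z)$ and the $\sigma$-field $\mathcal T$, so $\mu$ is $G$-invariant.

[STEP 2: INDEPENDENCE.] For every finite $K$ and class $C$, Lemma 2 and the choice of $t$ give

$$I(Z_{K\cap C};Z_{K\setminus C}\mid O_K)=0.$$

The vectors $Z_{K\cap C}$ are therefore mutually independent given $O_K$. For $F\subseteq K$ it follows that

$$\mathbf P(Z_F=z\mid O_K)=\prod_C\mathbf P(Z_{F\cap C}=z_{F\cap C}\mid O_K).$$

Let $K$ increase to $\mathcal N$. By reverse martingale convergence, the identity holds with $\mathcal T$ in place of $O_K$. Taking $z=(T,x)$ and dividing by $p(T)$ gives $\beta_T=\bigotimes_C\beta_{T|C}$.

[STEP 3: LEARNABILITY.] Fix $T$, $K$ and $\epsilon$. The vector $\beta_T$ is $\sigma(O_K)$-measurable. By martingale convergence, there are a finite set $K'$ disjoint from $K$ and a $\Delta(S_T)$-valued function $\phi$ with

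$$\mathbf E\,\|\phi(R\cap K',Z_{R\cap K'})-\beta_T\|<\epsilon.$$

The pair $(R\cap K',A_{K'})$ is independent of $\mathcal T$. Moreover, $R\cap K'$ is independent of $\mathcal T\vee\sigma(Z_{K'})$. So given $\mathcal T$, $R\cap K'=W$ and $A_{K'}=U$, the vector $X_{K'}$ has law $\beta_U$, by (5). The displayed expectation is thus an average, over $(W,U)$, of expressions of the form (2). At least one of them is below $\epsilon$.

[STEP 4: CONSISTENCY.] Suppose $\zeta$ is consistent with a process. We may realize the random experiment by taking $Y$, $A$ and $R$ independent and setting $X_i=Y_{i,A_i}$. This does not change $\mu$. Now $A_F$ is independent of $(Y,O_F)$, so

$$\beta_T(x)=\mathbf P(Y_{i,T_i}=x_i\text{ for all }i\in F\mid\mathcal T).$$

Thus $\beta$ is almost surely consistent with the regular conditional law of $Y$ given $\mathcal T$. In particular, its restriction to each class is consistent with a process.

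Conversely, suppose all these restrictions are almost surely consistent with processes. By Step 2, $\beta$ is consistent with the product of those processes. The belief structures consistent with some process form a compact convex set, being a continuous affine image of the set of all processes. This set carries $\mu$, so it contains the barycenter $\zeta$.

[STEP 5: UNIQUENESS.] Suppose all classes are finite. Let $\mu$ and $\mu'$ be learnable representations of $\zeta$ that are independent across classes. Under either one, $\beta$ is determined by its values on schedules whose domain is a whole class. Fix finitely many such schedules $T_1,\dots,T_n$. It suffices to show that $(\beta_{T_r})_{r\le n}$ has the same law under $\mu$ and $\mu'$.

For each $r$, choose estimators $f_r$ and $f'_r$ of $\beta_{T_r}$ that satisfy (2) under $\mu$ and $\mu'$ respectively. Choosing them in turn, we can make their $2n$ domains disjoint from one another and from the domains of all the $T_r$. Let $U$ be the union of their schedules.

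Let $\mathbf E$ now denote expectation under $\zeta_{T_r\cup U}$, and let $e_r$ be the indicator vector of the outcome of $T_r$. The domain of $U$ avoids the class on which $T_r$ is defined. So given $\beta$, the vector $e_r$ has mean $\beta_{T_r}$ and is independent of the outcome of $U$. The vector $w=f'_r-f_r$ depends only on the outcome of $U$ and has entries in $[-1,1]$. Computing first under $\mu$ and then under $\mu'$, we obtain

$$|\mathbf E\langle e_r-f_r,w\rangle|\le2\epsilon,\qquad|\mathbf E\langle e_r-f'_r,w\rangle|\le2\epsilon.$$

Subtracting gives $\mathbf E\langle w,w\rangle\le4\epsilon$.

The outcome of $U$ has law $\zeta_U$ under both priors. Let $\Phi$ be a Lipschitz function of $n$ vectors. Comparing $(\beta_{T_r})_r$ under $\mu$ with $(f_r)_r$, then with $(f'_r)_r$, and then with $(\beta_{T_r})_r$ under $\mu'$, we get

$$\Big|\int\Phi\big((\beta_{T_r})_r\big)\,d\mu-\int\Phi\big((\beta_{T_r})_r\big)\,d\mu'\Big|\le C_\Phi(\epsilon+\sqrt\epsilon),$$

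where $C_\Phi$ does not depend on $\epsilon$. Letting $\epsilon\to0$ completes the proof. ■

**Proof of Theorem 2.** Name two of the actions with several outcomes 0 and 1, and name two outcomes of each 0 and 1.

[PART 1.] Consider the graph on $\mathcal N$ with edges $\{gi,gj\}$, $g\in G$. It is $G$-invariant, and every degree is at most $|G_ij|+|G_ji|<\infty$. Give the edges independent uniform labels. Select an edge if its label is smaller than those of all other edges that share an endpoint with it. The selected edges form a matching whose law is $G$-invariant, and $\{i,j\}$ is selected with positive probability.

Given the matching, unmatched periods yield 0 and different selected edges are independent. On a selected edge, each outcome is uniform on $\{0,1\}$, and the two outcomes differ exactly when both actions are 1. Any other action is treated as action 0, after which its own outcome is replaced by a fixed one. These beliefs satisfy (1). Averaging over the matching gives a $G$-symmetric belief structure $\zeta$.

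Let $K$ be the finite set of neighbors of $i$ or $j$, other than $i$ and $j$. Consider the schedule that takes $a$ at $i$, $b$ at $j$, and 0 throughout $K$. For $\beta\in\mathcal B$, let $q_{ab}(\beta)$ be the probability under this schedule that all outcomes in $K$ are 0 and that the outcomes at $i$ and $j$ differ.

Under $\zeta$, suppose all outcomes in $K$ are 0 and $\{i,j\}$ is not selected. Then $i$ is either unmatched or matched to a period with action 0 and outcome 0. Either way it yields 0, and so does $j$. If instead $\{i,j\}$ is selected, the two outcomes differ exactly when $a=b=1$, and all outcomes in $K$ are 0 with conditional probability at least $2^{-|K|}$. Hence

$$q_{00}(\zeta)=q_{01}(\zeta)=q_{10}(\zeta)=0<q_{11}(\zeta).\tag{6}$$

Now let $\beta$ factor across a partition separating $i$ from $j$. By (1), the probability $\gamma$ that all outcomes in $K$ are 0 does not depend on $(a,b)$. If $\gamma>0$, condition on this event. The outcomes at $i$ and $j$ are then independent, with laws depending only on $a$ and only on $b$ respectively. Draw independent variables $V_0,V_1,W_0,W_1$ with these four laws, so that $q_{ab}(\beta)=\gamma\,\mathbf P(V_a\ne W_b)$.

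If $V_1\ne W_1$, at least one of $V_1\ne W_0$, $V_0\ne W_0$ and $V_0\ne W_1$ holds. Therefore

$$q_{11}(\beta)\le q_{10}(\beta)+q_{00}(\beta)+q_{01}(\beta).$$

This also holds when $\gamma=0$. The inequality is preserved by mixtures, and (6) violates it. So $\zeta$ has no such representation.

Finally, a consistent process would represent $\zeta$ as a mixture of deterministic belief structures, and these factor across single periods.

[PART 2.] Toss an independent fair coin for each infinite class. Let action 0 yield the value of that coin in every period of the class. Let it yield 0 in finite classes, and let each other action yield a fixed outcome. The resulting $\zeta$ is $G$-symmetric and factors across classes. So the point mass at $\zeta$ is one representation of the required kind.

The law of the deterministic belief structure specified by the coins is another. It is learnable because each coin can be read in a period outside any given finite set. ■

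**Proof of Theorem 4.** Fix $t\in[\frac13,\frac23]$ and return to the random experiment. Let $\psi_i$ be the conditional law of $Z_i$ given $O_{\{i\}}$. By (4), $\psi_i(a,x)=p(a)\theta_{i,a}(x)$ for random distributions $\theta_{i,a}\in\Delta(S_a)$. Define

$$\eta^t=\mathbf E\bigotimes_{i\in\mathcal N}\bigotimes_{a\in\mathcal A}\theta_{i,a}.$$

This process is $G$-invariant and does not depend on $F$. Its cylinder probabilities are Borel in $t$: conditioning on only finitely many periods makes them polynomials in $t$, and these converge by martingale convergence.

Fix $F$. Let $Q$ be the conditional law of $Z_F$ given $O_F$, and let $\varphi_i$ be its marginals. Then

$$\operatorname{err}_F(\zeta,\eta^t)=\Big\|\mathbf EQ-\mathbf E\bigotimes_{i\in F}\psi_i\Big\|\le\mathbf E\Big\|Q-\bigotimes_{i\in F}\varphi_i\Big\|+\sum_{i\in F}\mathbf E\|\psi_i-\varphi_i\|.\tag{7}$$

Put $\kappa_i=I(Z_i;Z_{F\setminus\{i\}}\mid O_F)$. By the chain rule,

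$$\mathbf E\,\mathrm{KL}\Big(Q\,\Big\|\,\bigotimes_{i\in F}\varphi_i\Big)\le\sum_{i\in F}\kappa_i.$$

Next, $O_F$ is a function of $O_{\{i\}}$, which is in turn a function of $(O_F,Z_{F\setminus\{i\}},R\cap F)$. Since $R\cap F$ is independent of $(O_F,Z_F)$,

$$\mathbf E\,\mathrm{KL}(\psi_i\,\|\,\varphi_i)=I(Z_i;O_{\{i\}}\mid O_F)\le\kappa_i.$$

Apply the inequalities of Pinsker, Jensen and Cauchy–Schwarz to (7), and then Lemma 2. This gives

$$\operatorname{err}_F(\zeta,\eta^t)^2\le\frac{(1+\sqrt k)^2}{2}\sum_{i\in F}\kappa_i\le2k\,3^{k-2}\sum_{i\in F}\sum_{j\in F\setminus\{i\}}J_{ij}(t).$$

Let $\eta=3\int_{1/3}^{2/3}\eta^t\,dt$. The squared error is convex in the process, so Lemma 1 yields

$$\operatorname{err}_F(\zeta,\eta)^2\le2k\,3^{k-1}\,k(k-1)\,\frac{\log d}{D(F)}\le\frac{k^3\,3^k\log d}{D(F)}.\qquad■$$

**Proof of Theorem 5.**

[STEP 1: THE GROUP.] Take the infinite tree whose nodes alternate between *members* and *teams*, with each member adjacent to $Ls$ teams and each team adjacent to $s$ members. There is one period for each member, and a countably infinite set of *reporting periods* for each team. Let $G$ consist of the tree automorphisms that preserve the two kinds of nodes, combined with arbitrary bijections between the corresponding sets of reporting periods.

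The stabilizer of a member is transitive on the members at any given positive distance from it, and there are at least $Ls(s-1)$ of these. A reporting period has an infinite orbit under the stabilizer of any other period. Hence $D_{ij}\ge D$ for all $i\ne j$.

Color the teams at random with colors $1,\dots,L$, so that every member belongs to exactly $s$ teams of each color. To do so, start at one member and move outward, completing the coloring around each member uniformly subject to this constraint. The number of completions never depends on the color already assigned. So on the teams adjacent to the members of any finite subtree, the coloring is uniform among those satisfying the constraints of those members. Its law is therefore $G$-invariant.

[STEP 2: THE BELIEFS.] Let $\mathcal A=\{0,1\}^8$, $m=256$ and $M_{ab}=(-1)^{a\cdot b}$. The matrix $M$ is symmetric, has trace zero, and has eigenvalues $\pm16$. Every action has outcome set $\{-1,1\}^L$. Fix a surjection $\lambda$ from this set onto the colors. Whatever the action, a reporting period yields a fixed preimage under $\lambda$ of its team's color.

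Fix the coloring and a color $\ell$. For distinct members, write $v\sim w$ if they share a team of color $\ell$. We claim that for every finitely supported real vector $z$,

$$\sum_{(v,w):\,v\sim w}|z_vz_w|\le3(s-1)\sum_vz_v^2.\tag{8}$$

The members and the teams of color $\ell$ form a forest. Root each component at a member. Every team then has one parent and $s-1$ children. Every member is a child in at most one team and a parent in at most $s$ teams. Pairs of siblings contribute at most $(s-2)\sum_vz_v^2$ to (8). For a parent $v$ and a child $w$, use $2|z_vz_w|\le z_v^2/s+sz_w^2$. These pairs contribute at most $((s-1)+s)\sum_vz_v^2$, which proves the claim.

Put $\rho=1/(3(s-1))$. By (8), for every schedule $T$ the matrix

$$\mathbf 1\{v=w\}+\rho\,M_{T_vT_w}\mathbf 1\{v\sim w\},$$

indexed by the scheduled members, is positive semidefinite. Let the $\ell$-th coordinates of their outcomes be the signs of a centered Gaussian vector with this covariance. Do this independently for each $\ell$.

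Restricting a schedule restricts the covariance matrix, so (1) holds. Averaging over colorings gives a $G$-symmetric $\zeta$.

Fix a team and one of its reporting periods $r$. For distinct members $v,w$ of the team, consider the $\pm1$-valued statistic

$$\chi(x_v,x_w,x_r)=x_v^{(\lambda(x_r))}\,x_w^{(\lambda(x_r))}.$$

By Sheppard's formula, the signs of standard jointly Gaussian variables with correlation $c$ have expected product $\frac2\pi\arcsin c$. So when $v$ and $w$ take actions $a$ and $b$, the $\zeta$-expectation of $\chi$ is $\tau M_{ab}$, where

$$\tau=\frac2\pi\arcsin\rho\ge\frac{2}{3\pi(s-1)}.$$

[STEP 3: THE TEST.] Let $\eta$ be any process. Let $\epsilon$ be the largest of the errors $\operatorname{err}_{\{v,w,r\}}(\zeta,\eta)$ over distinct members $v,w$ of the team.

Draw $Y$ from $\eta$ and, independently, a uniform action $a_0$. Put $\ell=\lambda(Y_{r,a_0})$ and $y_v=(Y^{(\ell)}_{v,a})_{a\in\mathcal A}\in\{-1,1\}^m$. The expectations of $\chi$ under two laws differ by at most twice their total variation distance. Averaging over $a_0$ therefore gives, for $v\neq w$,

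$$\sum_{a,b}\big|\mathbf E[y_{v,a}y_{w,b}]-\tau M_{ab}\big|\le2m^2\epsilon.$$

Let $\Gamma=16\,\mathrm{Id}-M$. It is positive semidefinite, its operator norm is 32, and its entries are at most 17 in absolute value. Also $\sum_{a,b}\Gamma_{ab}M_{ab}=-m^2$. Summing over the $s$ members of the team,

$$0\le\mathbf E\Big[\Big(\sum_vy_v\Big)^{\!\top}\Gamma\Big(\sum_vy_v\Big)\Big]\le32ms+s(s-1)m^2(34\epsilon-\tau).$$

Since $m=256$, it follows that

$$\epsilon\ge\frac1{34(s-1)}\Big(\frac2{3\pi}-\frac18\Big)\ge\frac1{400(s-1)}\ge\frac1{400}\sqrt{\frac LD}.\qquad■$$
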